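\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathbb{SO}(3)}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\M}{\mathcal{M}}

\title{A Sharp Trade-off between Order and Worst-Case Convergence Time
for Navigation Observers Using a Biased Gyro and Sampled Position Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how quickly an observer with $N$ states can recover the state of a vehicle from an Inertial Measurement Unit (IMU) with magnetometer and from sampled, possibly partial, position measurements, when the gyro has an unknown constant bias of norm at most $B$. The motions have bounded specific force and angular velocity. They are uniformly observable over windows of length $\Delta$, with a margin that may be as small as a fixed negative power of $B\Delta$. We prove that the worst-case bias error at time $t=k\Delta$ is at least $B-640\pi Nt/\Delta^2$, already with four exact full-position fixes per window. The bound holds for every deterministic observer with continuous dynamics and prescribed reset times, whatever its gains, and for every deterministic algorithm with $N$ bits of memory. We also construct an observer that matches the bound up to absolute constants. With four fixes per window, and for $N$ between constant multiples of $\ln(B\Delta)$ and $B\Delta$, the optimal worst-case time to reach a fixed accuracy is therefore of order $B\Delta^2/N$. With a known bias, one window and a fixed order suffice. If the margin may be arbitrarily small, then for any $B$ and $\Delta$ no such observer of finite order can guarantee to reduce the bias uncertainty by a given fraction in a given time. The lower bounds rest on a set-disjointness inequality for continuous maps, which we derive from a waist theorem.
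\end{abstract}

\section{Introduction}
\subsection{Motivation}
Nonlinear observers are attractive in aided inertial navigation because they combine a small state with a proof of convergence. \citet{BTM} proposed one such observer for a whole family of position sensors. Full position, ranges, bearings and altitude all enter through an output $y=C_p(t)p$, and $C_p$ is only required to be persistently exciting. Position information may thus be incomplete at each instant and accumulate over a time window. The unknown gyro bias is handled by making the gains large.

A stability theorem does not say how long the user must wait for a usable estimate. It also does not say whether the wait can be shortened by higher gains or a better design, or whether more states are needed. We answer these questions in the worst case, for sampled position information. The unknown gyro bias imposes a limit on the product of order and convergence time, and no choice of gains removes it.

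\subsection{Prior Works}
The complementary filter of \citet{Mahony} estimates attitude and gyro bias from known reference vectors. \citet{Grip} and \citet{Johansen} coupled such a filter to a high-gain translational observer driven by position or pseudo-ranges, and \citet{BTM} adapted this structure to generic position outputs. Without bias, almost global results are available for full position \citep{vanGoor} and for a single range \citep{Sifour}. With bias and partial measurements, \citet{Melis} obtain local exponential stability for attitude estimation. Criteria for the uniform observability used in such designs are given by \citet{Berkane26}. All these works give sufficient conditions. Minimal order is a classical subject for linear time-invariant observers; see \citet{Fernando} for a recent account. We know of no lower bound that relates the order of a navigation observer to its convergence time.

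Our observer combines known ingredients: the linear dependence of a body-frame vector's derivative on the bias \citep{Batista}, IMU preintegration with an expansion in the bias \citep{Lupton,Forster}, and the testing of parameter hypotheses, either in parallel \citep{Chong} or serially \citep{Polydoros}.

Our lower bounds draw on communication complexity. Deciding whether two sets intersect requires linear communication \citep{KS,Razborov}, and this yields memory bounds for data streams \citep{AMS}. We adapt a counting argument of \citet{KW} for sets that meet in exactly one point. These results count bits, so they do not apply to an observer with real states. Bounds for real-valued messages go back to \citet{Abelson}, and the Borsuk--Ulam theorem is a standard tool for continuous information; see \citet{Ullrich}. We use instead the waist inequality of \citet{Gromov}, in the form proved by \citet{Klartag}.

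\subsection{Contributions and Paper Organization}
Let $B$ bound the gyro bias, let $\Delta$ be the observability window, and let $N$ be the order of the observer.

The main result is Theorem~\ref{thm:lower}. On a class of uniformly observable motions whose margin is a fixed negative power of $B\Delta$, the worst-case bias error decreases at most linearly in time, with slope of order $N/\Delta^2$. This holds for all deterministic observers with continuous dynamics and prescribed reset times, and for all deterministic algorithms with $N$ bits. Theorem~\ref{thm:upper} attains this slope, up to an absolute constant, for generic position information, once $N$ exceeds a logarithmic threshold. Theorem~\ref{thm:small} shows that the obstruction is present for every $B$ and $\Delta$ if the margin may be small. The tool behind both lower bounds is Lemma~\ref{lem:disj}, a unique-intersection inequality for arbitrary continuous maps. It allows us to control an observer over many windows, although each window alone determines the state.

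Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:problem} defines the motions and the observers. Section~\ref{sec:main} presents the observer, the lower bounds and their consequences, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. The rotation group is $\SO$, the matrix $[x]_\times$ satisfies $[x]_\times y=x\times y$, and $e_3=[0,0,1]^\top$. We set $s_+=\max(s,0)$ and $\mathrm{sinc}(s)=\sin(s)/s$. The numbers $\kappa_0,\dots,\kappa_3$ are positive absolute constants, and $X\lesssim Y$ means that $X$ is at most an absolute constant times $Y$. A \emph{fiber} of a map is the preimage of a point. We rely on the following published result.

\begin{lemma}[{\citealp[Theorem 4.2]{Klartag}}]\label{lem:waist}
Let $1\le M\le K$, let $V\subset\R^K$ be a convex body with the origin in its interior, let $I:[0,\infty)\to[0,1]$ be continuous, and let $\varphi$ be a log-concave probability density on $\R^K$. Suppose that for each $M$-dimensional affine subspace $E$ and each log-concave $\psi:E\to[0,\infty)$ with $\int_E\varphi\psi=1$, there is $x_0\in E$ such that
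\[
\int_{E\cap(x_0+rV)}\varphi\psi\ge I(r)\qquad\text{for all }r\ge0.
\]
Then every continuous $F:\R^K\to\R^M$ has a fiber $Z$ with $\int_{Z+rV}\varphi\ge I(r)$ for all $r>0$.
\end{lemma}

\section{Problem Formulation}\label{sec:problem}
We use the vehicle and IMU model of \citet{BTM}. The position $p$, velocity $v$ and attitude $R\in\SO$ obey
\begin{equation}\label{eq:model}
\dot p=v,\qquad \dot v=ge_3+Ra_B,\qquad \dot R=R[\omega]_\times .
\end{equation}
The IMU delivers the continuous signals
\begin{equation}\label{eq:imu}
\omega^y=\omega+b,\qquad a_B=R^\top a_I,\qquad m_B=R^\top m_I .
\end{equation}
Here $b$ is the unknown constant gyro bias, $a_I$ is the specific force in the inertial frame, and $m_I$ is the known unit direction of the magnetic field. Position information arrives with period $\delta$:
\begin{equation}\label{eq:y}
y_i=C_p(i\delta)\,p(i\delta),\qquad \|C_p(i\delta)\|\le1,\qquad i=0,1,\dots
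\end{equation}
The matrix $C_p(i\delta)$ is received together with $y_i$, and may be rank deficient or zero. The state to be estimated is $x=(p,v,R,b)$. We fix constants $B>0$, $\bar a\ge2g$ and $\bar\omega\ge B$.

\begin{assumption}[Bounds]\label{ass:bounds}
One has $\|b\|\le B$, $\|a_I(t)\|\le\bar a$ and $\|\omega(t)\|\le\bar\omega$ for all $t\ge0$.
\end{assumption}

Fix an integer $L\ge1$ and set $\Delta=L\delta$. The \emph{windows} are the intervals $[r\Delta,(r+1)\Delta]$, $r=0,1,\dots$ States are compared through the dimensionless distance
\[
d(x,x')=\frac{\|p-p'\|}{\bar a\Delta^2}+\frac{\|v-v'\|}{\bar a\Delta}+\|R-R'\|+\Delta\|b-b'\| .
\]
A trial state $x'$ at time $r\Delta$ is propagated by \eqref{eq:model} with the measured $a_B$ and with $\omega^y-b'$ in place of $\omega$. Its residual $\varrho_r(x')\ge0$ on the window is defined by
\[
\varrho_r(x')^2=\frac1{\bar a^2\Delta^4}\sum_{i=rL}^{(r+1)L}\big\|C_p(i\delta)\big(p'(i\delta)-p(i\delta)\big)\big\|^2
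+\frac1\Delta\int_{r\Delta}^{(r+1)\Delta}\|(R'-R)^\top m_I\|^2dt .
\]

\begin{assumption}[Uniform Observability]\label{ass:obs}
For every $r\ge0$ and every trial state $x'$ with $\|b'\|\le2B$, one has $\varrho_r(x')\ge\mu\,d(x',x(r\Delta))$.
\end{assumption}

We call $\mu\in(0,1]$ the \emph{margin}. Assumption~\ref{ass:obs} says that each single window determines the whole state, globally and with Lipschitz stability. Taking for $x'$ a translate of the true state gives $\sum_iC_p(i\delta)^\top C_p(i\delta)\ge\mu^2I_3$ on every window, which is persistent excitation in sampled form. A \emph{scenario} is a motion together with a sequence $C_p(i\delta)$. We write $\M(\mu)$ for the set of scenarios satisfying both assumptions.

\begin{defn}\label{def:obs}
A \emph{continuous observer of order $N$} has a state $z\in\R^N$ with a fixed initial value, and a locally finite set of prescribed instants that includes the sampling times. It evolves by
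\[
\dot z=f(t,z,\omega^y,a_B,m_B)\ \text{ between these instants},\qquad
z^+=G_t(z,\omega^y,a_B,m_B,C_p,y)\ \text{ at them},
\]
where $C_p$ and $y$ are present at sampling times only. Each $G_t$ is continuous. On each closed interval between consecutive instants, $f$ is continuous, and Lipschitz in $z$ on compact sets. Solutions must exist for all scenarios in the class considered.

A \emph{digital observer of order $N$} has a memory $z$ with at most $2^N$ values and a fixed initial value. It is updated with a period that divides $\Delta/8$, by an arbitrary function of the time, the memory and all measurements since the previous update.

In both cases the estimate $\hat x(t)$ is an arbitrary function of $t$ and $z(t)$, where $z(t)$ is taken after any update at time $t$.
\end{defn}

No bound is placed on gains or Lipschitz constants, the clock is free, and the design may depend on all parameters of the class. A rotation matrix or a Riccati matrix is counted through its entries. Our objective is to determine how fast the worst-case error over $\M(\mu)$ can decrease when $N$ is given.

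\section{Main Results}\label{sec:main}
\subsection{Observer Design}\label{sec:design}
In this subsection we choose units in which $\Delta=\bar a=1$. The parameters are an integer $\ell\ge1$, a threshold $\vartheta>0$ and a finite grid $\mathcal G\subset[-B,B]$. The observer has three stages.

\emph{Stage 1: a line that contains the bias.} Let $t_0=\min(1,1/\bar\omega)$. During the first window the observer computes
\[
\bar m=\int_0^{t_0}m_B\,dt,\qquad \chi=m_B(t_0)-m_B(0)+\int_0^{t_0}\omega^y\times m_B\,dt .
\]
Since $\dot m_B=(b-\omega^y)\times m_B$ and $\|\dot m_B\|\le\bar\omega$, we have $\chi=b\times\bar m$ and $\|\bar m\|\ge t_0/2$. Hence
\begin{equation}\label{eq:line}
b=b_0+\beta^*\xi,\qquad \xi=\frac{\bar m}{\|\bar m\|},\qquad b_0=\frac{\bar m\times\chi}{\|\bar m\|^2},
\end{equation}
with $\|b_0\|\le B$ and an unknown $\beta^*\in[-B,B]$. Replacing $\|\bar m\|$ by $\max(\|\bar m\|,t_0/2)$ makes this update continuous everywhere.

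\emph{Stage 2: search along the line.} Cover $[-B,B]$, from left to right, by $r_s=\lceil6B/\ell\rceil$ closed cells of length $\ell/3$. Assign each grid point to one cell that contains it. On the window $[r,r+1]$, $1\le r\le r_s$, the observer examines the $r$-th cell, whose center we call $\beta^c$. It integrates
\begin{equation}\label{eq:preint}
\dot\Gamma_l=\Gamma_l[\omega^y-b_0-\beta^c\xi]_\times-\Gamma_{l-1}[\xi]_\times,\qquad
\ddot\alpha_l=\Gamma_la_B,\qquad l=0,\dots,\ell,
\end{equation}
with $\Gamma_{-1}=0$. At time $r$, $\Gamma_0$ is reset to $I_3$ and the other variables of \eqref{eq:preint} to zero. For a trial state $(p_0,v_0,R_0,\,b_0+(\beta^c+\sigma)\xi)$, put
\[
R^\ell=R_0\sum_{l=0}^\ell\sigma^l\Gamma_l,\qquad
p^\ell=p_0+(t-r)v_0+\tfrac12(t-r)^2ge_3+R_0\sum_{l=0}^\ell\sigma^l\alpha_l ,
\]
\begin{equation}\label{eq:J}
J=\sum_{i=rL}^{(r+1)L}\|y_i-C_p(i\delta)p^\ell(i\delta)\|^2+\int_r^{r+1}\|m_B-(R^\ell)^\top m_I\|^2dt .
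\end{equation}
The function $J$ is a polynomial of degree at most two in the fifteen entries of $(p_0,v_0,R_0)$, and of degree at most $2\ell$ in $\sigma$. The observer accumulates its $136(2\ell+1)$ coefficients. At time $r+1$, each grid point $\beta=\beta^c+\sigma$ of the cell receives the weight
\begin{equation}\label{eq:weight}
\pi(\beta)=\Big(1-4\vartheta^{-2}\min_{p_0,v_0\in\R^3,\ R_0\in\SO}J\Big)_+ .
\end{equation}
The sums $\sum\pi(\beta)$ and $\sum\beta\pi(\beta)$ are added to two registers $S_0$ and $S_1$, initially zero. The bias estimate is $\hat b=b_0+\hat\beta\xi$. Here $\hat\beta=S_1/S_0$ if $S_0>0$, and otherwise $\hat\beta$ is the midpoint of the part of $[-B,B]$ not yet examined.

\emph{Stage 3: tracking.} After the search, the observer stores $b_0+\xi S_1/\max(S_0,3/4)$. On each later window it runs \eqref{eq:preint}--\eqref{eq:J} for this single bias, with $l=0$ and $\sigma=0$ only. It keeps a copy of $J$, $\Gamma_0$, $\alpha_0$ and $\dot\alpha_0$ from the last completed window. The estimate $\hat x(t)$ is a minimizer of the stored $J$, propagated to time $t$ with the stored and the running increments.

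\subsection{Convergence Analysis}
\begin{thm}\label{thm:upper}
There are absolute constants $\kappa_1,\kappa_2$ with the following property. Let $\mu,\epsilon\in(0,1]$ and $N\ge\kappa_1\ln(2L/(\mu\epsilon))$. For suitable parameters, the observer of Section~\ref{sec:design} is a continuous observer of order at most $N$, and every scenario in $\M(\mu)$ satisfies
\begin{align}
\|\hat b(k\Delta)-b\|&\le\Big(B-\frac{\kappa_2N(k-1)}{\Delta}\Big)_++\frac\epsilon\Delta &&\text{for }k=1,2,\dots,\label{eq:up1}\\
d(\hat x(t),x(t))&\le\epsilon &&\text{for }t\ge3\Delta+\frac{B\Delta^2}{\kappa_2N}.\label{eq:up2}
\end{align}
Both bounds persist if each $y_i$ has an error of norm at most $\kappa_2\mu^2\epsilon\,\bar a\Delta^2/L$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

If the bias is known, Stage~3 can start at once. With exact data, the minimizer then has zero residual and equals the true state by Assumption~\ref{ass:obs}. A fixed number of states thus recovers the state exactly after one window, for every $\mu$. With an unknown bias, the observer spends most of its time scanning an interval. This may look wasteful, since every window contains enough information to determine $b$. The next subsection shows that it cannot be avoided.

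\subsection{Lower Bounds for Arbitrary Observers}
\begin{thm}\label{thm:lower}
There is an absolute constant $\kappa_0\le1$ with the following property. Let $L$ be a multiple of $4$, let $\mu\le\mu_0:=\kappa_0(1+B\Delta)^{-5}$, and let $N,k\ge1$ be integers with $B\Delta>640\pi Nk$. For every continuous or digital observer of order $N$, some scenario in $\M(\mu)$ satisfies
\begin{equation}\label{eq:lower}
\|\hat b(k\Delta)-b\|\ge B-\frac{640\pi Nk}{\Delta}.
\end{equation}
Moreover, some scenario in $\M(\mu)$ has an attitude error of at least $90^\circ$ at a time in $[k\Delta,(k+1)\Delta]$. These scenarios can be chosen so that:
\begin{itemize}
\item[i)] $C_p=I_3$ at the multiples of $\Delta/4$, and $C_p=0$ at any other sampling time;
\item[ii)] $\|m_I\times a_I\|\ge\bar a/6$, $\|\omega\|\le B$, and $a_I$ is Lipschitz with constant $2\bar aB$;
\item[iii)] the motion is periodic if $\bar a\ge5B\Delta\,\|m_I\times ge_3\|$, in particular if $m_I$ is vertical.
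\end{itemize}
\end{thm}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

By item ii), the difficult motions obey the non-collinearity and boundedness assumptions of \citet{BTM}. Neither those assumptions nor ours bound the velocity. When the condition in item iii) fails, our motions have a constant nonzero mean acceleration.

The mechanism is as follows. Between fixes, the bias component along the magnetic field is aliased, which leaves a number $K$ of candidate values proportional to $B\Delta$. In each window, one stretch of the accelerometer signal rules out some candidates and a later stretch rules out others. Exactly one candidate survives both. To find it, the observer must intersect two sets, and its $N$ states are the only link between the two stretches. The next lemma quantifies this difficulty. We say that a pair $(u,w)\in[0,1]^K\times[0,1]^K$ \emph{singles out} the index $j$ if
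\begin{equation}\label{eq:single}
u_j\le\tfrac15,\qquad w_j\ge\tfrac45,\qquad |u_l-w_l|\le\tfrac25\quad\text{for all }l\ne j .
\end{equation}

\begin{lemma}\label{lem:disj}
Let $M\ge1$, and let $F$ be a map on $[0,1]^K$ that either is continuous with values in $\R^M$ or takes at most $2^M$ values. Then $F$ has a fiber $Z$ such that all but at most $19M$ indices are singled out by some pair in $Z\times Z$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:disj}.
\end{proof}

Two points of one fiber that are merely far apart would not suffice. They might differ greatly in several coordinates, and then several candidates would survive, contrary to Assumption~\ref{ass:obs}. The last condition in \eqref{eq:single} excludes this.

Theorem~\ref{thm:lower} needs $B\Delta$ to be large. For a small bias and frequent fixes, the same obstruction appears on motions with a small margin.

\begin{thm}\label{thm:small}
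Let $B,\Delta>0$ be arbitrary and let $L$ be a multiple of $4$. For all integers $N,k\ge1$ and every $\epsilon\in(0,1)$, there is $\mu>0$ such that every continuous or digital observer of order $N$ satisfies
\[
\|\hat b(k\Delta)-b\|\ge(1-\epsilon)B
\]
on some scenario in $\M(\mu)$ that has property {\rm i)} of Theorem~\ref{thm:lower}.
\end{thm}
\begin{proof}
See Appendix~\ref{app:small}.
\end{proof}

The constant estimate $\hat b=0$ has error at most $B$. So no such observer of finite order can guarantee an improvement on it by a fixed fraction, at a given time, on all uniformly observable scenarios. In particular, the threshold on $N$ in Theorem~\ref{thm:upper} has to depend on $\mu$. We do not claim property ii) for the motions of Theorem~\ref{thm:small}.

\subsection{Consequences for Particular Sensors}
\subsubsection{Four Fixes per Window}
Take $L=4$, so that the scenarios of Theorem~\ref{thm:lower} use ordinary full-position fixes with period $\delta$. Let $T^*(N)$ be the infimum of the times $T$ for which some continuous observer of order $N$ achieves $d(\hat x(t),x(t))\le1$ for all $t\ge T$ on all of $\M(\mu_0)$.

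\begin{cor}\label{cor:time}
There is an absolute constant $\kappa_3$ such that, if $\kappa_3\ln(B\Delta)\le N\le B\Delta/\kappa_3$, then
\[
\frac1{\kappa_3}\,\frac{B\Delta^2}{N}\le T^*(N)\le\kappa_3\,\frac{B\Delta^2}{N}.
\]
\end{cor}
\begin{proof}
For $\kappa_3$ large, $k=\lfloor B\Delta/(1280\pi N)\rfloor$ is at least one. Then \eqref{eq:lower} gives $d\ge B\Delta/2>1$ at time $k\Delta$, which proves the lower bound. The upper bound is \eqref{eq:up2} with $\epsilon=1$, since $\ln(8/\mu_0)\lesssim\ln(B\Delta)$ and $\Delta\le B\Delta^2/N$.
\end{proof}

\subsubsection{Continuous-Time Position Information}
Consider now an observer $\dot z=f(t,z,\omega^y,a_B,m_B,C_p,y)$, with $f$ as regular as in Definition~\ref{def:obs}, driven by a continuous-time output $y(t)=C_p(t)p(t)$ with a bounded error. For $\tau>0$, let $C_p^\tau(t)=I_3$ on the intervals $[q\Delta/4,q\Delta/4+\tau]$, $q=0,1,\dots$, and $C_p^\tau(t)=0$ elsewhere. This sensor is persistently exciting.

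\begin{cor}\label{cor:cont}
Let $B\Delta>640\pi Nk$ and $\nu>0$. There is $\tau>0$ such that every such observer of order $N$, used with $C_p^\tau$, satisfies \eqref{eq:lower} for one of the motions of Theorem~\ref{thm:lower} and some error in $y$ of norm at most $\nu$. Solutions are assumed to exist for these signals.
\end{cor}
\begin{proof}
All motions constructed in Appendix~\ref{app:lower} have the same positions at the multiples of $\Delta/4$, and their velocities are uniformly bounded on $[0,k\Delta]$. Hold each of these positions during the pulse that follows it. For small $\tau$, the resulting error is at most $\nu$ on $[0,k\Delta]$. The held signal is a fixed function of time and can be absorbed in $f$. The proof of Theorem~\ref{thm:lower} then applies unchanged.
\end{proof}

The observer of \citet{BTM} has $N=66$, counting its Riccati matrix. Corollary~\ref{cor:cont} applies to it for every choice of gains, and to every other design of the same order. The corollary concerns the transient under a small measurement error, and says nothing against asymptotic convergence.

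\section{Conclusion}\label{sec:concl}
We determined, up to absolute constants, how the worst-case convergence time of a navigation observer depends on its order when the gyro bias is unknown and position information is sampled. On the class and in the range of Corollary~\ref{cor:time}, order times convergence time is proportional to $B\Delta^2$. Gains cannot substitute for states, and a serial search is optimal.

The results are worst-case scaling laws. The constant $640\pi$ is not optimized, and it is too large to give numerical guidance for typical hardware. Order measures memory and not arithmetic, and the observer of Theorem~\ref{thm:upper} reaches a prescribed accuracy from noise-free IMU data. The lower bounds do not cover randomized observers, or observers that combine state-triggered switching with real states of unlimited precision. The sharp law without a magnetometer remains open.

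\appendix
\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
We keep $\Delta=\bar a=1$. Put $\lambda=\sqrt{L+2}$, $\epsilon_1=\kappa\mu\epsilon/\lambda$ and $\vartheta=\mu\epsilon_1$, where $\kappa\le1$ is a small absolute constant fixed below. Choose $\mathcal G$ so that every point of $[-B,B]$ is within $\vartheta/(8\lambda)$ of it. The number of states is at most an absolute constant times $\ell$, and does not depend on $\mathcal G$. Take $\ell$ as large as the order $N$ allows. For $\kappa_1$ large and $\kappa_2$ small, we then have
\begin{equation}\label{eq:param}
\ell/6\ge\kappa_2N,\qquad \lambda2^{-\ell}\le\vartheta/16,\qquad \lambda\nu\le\vartheta/16,
\end{equation}
where $\nu$ is the bound on the errors in $y_i$.

\emph{Continuity.} Apply Assumption~\ref{ass:obs} to trial states with the true attitude and bias. It shows that the part of $J$ that is quadratic in $(p_0,v_0)$ has least eigenvalue at least $\mu^2$. Wherever this part is positive definite, the minimum in \eqref{eq:weight} exists and is continuous in the coefficients of $J$. Multiply the weight by a continuous function of the least eigenvalue that equals $1$ above $\mu^2$ and $0$ below $\mu^2/2$. This makes the update continuous everywhere and changes nothing on $\M(\mu)$. The flows are polynomial in the state, and they consist of linear equations and quadratures, so their solutions exist.

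\emph{Truncation.} The attitude of the trial state is $R_0\sum_{l\ge0}\sigma^l\Gamma_l$. Since $\Gamma_0$ is orthogonal, variation of constants in \eqref{eq:preint} gives $\|\Gamma_l(t)\|\le(t-r)^l/l!$. For $|\sigma|\le\ell/6$,
\[
\sum_{l>\ell}\frac{|\sigma|^l}{l!}\le\sum_{l>\ell}\Big(\frac e6\Big)^l\le2^{-\ell}.
\]
Thus $R^\ell$ and $p^\ell$ are within $2^{-\ell}$ of the exact trial trajectory. By \eqref{eq:param} and the triangle inequality,
\begin{equation}\label{eq:Jrho}
|\sqrt J-\varrho_r|\le\lambda2^{-\ell}+\lambda\nu\le\vartheta/8 .
\end{equation}

\emph{Search.} Every grid point $\beta$ gives a trial bias of norm at most $2B$. If $\pi(\beta)>0$, then \eqref{eq:Jrho} provides a trial state with this bias and with $\varrho_r<\vartheta$. Assumption~\ref{ass:obs} then gives $|\beta-\beta^*|<\epsilon_1$. Consequently $|S_1/S_0-\beta^*|\le\epsilon_1$ whenever $S_0>0$.

Conversely, let $\beta^\circ$ be a grid point nearest to $\beta^*$, and consider the trial state with the corresponding bias and the true position, velocity and attitude. Its attitude and position stay within $|\beta^\circ-\beta^*|$ of the true ones during the window. Hence $\varrho_r\le\vartheta/8$ and $\sqrt J\le\vartheta/4$, so $\pi(\beta^\circ)\ge3/4$.

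At time $k\le r_s$, the observer has examined $k-1$ cells. If $S_0=0$, then $\beta^\circ$ lies in the remaining interval, whose half-length is $B-(k-1)\ell/6$. From time $1+r_s$ on, we have $S_0\ge3/4$. This proves \eqref{eq:up1}.

\emph{Tracking.} In Stage~3 there is no truncation, and $\|\hat b-b\|\le\epsilon_1$. The trial state with bias $\hat b$ and the true remaining components has $\sqrt J\le\lambda(\epsilon_1+\nu)$. A minimizer $x'$ therefore has $\varrho_r(x')\le\lambda(\epsilon_1+2\nu)\le2\lambda\epsilon_1$, and Assumption~\ref{ass:obs} gives $d(x',x(r))\le2\kappa\epsilon$. Propagation over at most two windows increases $d$ by at most an absolute factor. For $\kappa$ small, the error is thus at most $\epsilon$ for all $t\ge2+r_s$. Since $2+r_s\le3+6B/\ell$, this proves \eqref{eq:up2}. \qed

\section{Proof of Lemma \ref{lem:disj}}\label{app:disj}
We may assume $M\le K$, since otherwise there is nothing to prove.

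\emph{Step 1: a counting bound.} This step is a variant of the induction of \citet{KW}. Let $E\subset\{1,\dots,6\}^K$ and $\mathcal J\subset\{1,\dots,K\}$. Suppose that there are no $j\in\mathcal J$ and $s,s'\in E$ with
\begin{equation}\label{eq:cells}
s_j=1,\qquad s'_j=6,\qquad |s_l-s'_l|\le1\quad\text{for all }l\neq j .
\end{equation}
We claim that
\begin{equation}\label{eq:count}
|E|\le5^{|\mathcal J|}\,6^{K-|\mathcal J|}.
\end{equation}
This is clear for $K=0$. For $K\ge1$, define the slices $E_h=\{s:(s,h)\in E\}$, $h=1,\dots,6$, and let $\mathcal J'=\mathcal J\setminus\{K\}$. Each union $E_h\cup E_{h+1}$ satisfies the hypothesis with $\mathcal J'$, because a violating pair would lift to a violating pair in $E$. By induction, each such union has at most $n_0=5^{|\mathcal J'|}6^{K-1-|\mathcal J'|}$ elements.

If $K\notin\mathcal J$, then $|E|\le6n_0$, as claimed. If $K\in\mathcal J$, then $E_1\cap E_6=\emptyset$, so every $s$ is missing from some slice $E_{h_0}$. Charge each membership $s\in E_h$ to the union $E_h\cup E_{h+1}$ if $h<h_0$, and to $E_{h-1}\cup E_h$ if $h>h_0$. Distinct memberships of $s$ are charged to distinct unions. Hence $|E|\le\sum_{h=1}^5|E_h\cup E_{h+1}|\le5n_0$, which proves \eqref{eq:count}.

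\emph{Step 2: a large fiber.} Let $Q=[0,1]^K$, and divide it into $6^K$ closed cells of side $1/6$. For a fiber $Z$, let $E$ be the set of cells that contain a point within $\ell_\infty$-distance $1/30$ of $Z$. We claim that some fiber has
\begin{equation}\label{eq:large}
|E|\ge6^K\,30^{-M}.
\end{equation}
If $F$ takes at most $2^M$ values, this follows from the pigeonhole principle applied to the centers of the cells.

If $F$ is continuous, we apply Lemma~\ref{lem:waist} with $\varphi$ the indicator of $Q$, $V=[-1,1]^K$ and $I(r)=\min(r,1)^M$. To check its hypothesis, let $\phi=\varphi\psi$ be a log-concave probability density on an $M$-dimensional affine subspace. After a change on a null set, $\phi$ is upper semicontinuous and attains its maximum at a point $x_0\in Q$. For $0<r\le1$, the homothety $x\mapsto x_0+r(x-x_0)$ sends the support of $\phi$ into $x_0+rV$. By log-concavity it does not decrease $\phi$. Thus $x_0+rV$ has mass at least $r^M$, as required.

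Extend $F$ to $\R^K$ by composing it with the coordinatewise projection onto $Q$, which does not increase $\ell_\infty$-distances. Lemma~\ref{lem:waist} now gives a fiber $Z\subset Q$ whose $\ell_\infty$-neighborhood of radius $1/30$ occupies volume at least $30^{-M}$ in $Q$. This implies \eqref{eq:large}.

\emph{Step 3: conclusion.} Let $\mathcal J$ be the set of indices singled out by no pair in $Z\times Z$. Since $1/6+1/30=1/5$, two cells of $E$ satisfying \eqref{eq:cells} would provide $u,w\in Z$ satisfying \eqref{eq:single}. So Step~1 applies. Together, \eqref{eq:count} and \eqref{eq:large} give $(6/5)^{|\mathcal J|}\le30^M$, whence $|\mathcal J|\le19M$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Take $\Delta/16$ as the unit of time and $\bar a$ as the unit of acceleration. Up to absolute factors, $d$ and $\varrho_r$ are then the same expressions without normalizing constants. Windows have length $16$, the fixes of item i) occur at the multiples of $4$, and the hypothesis reads $B>40\pi Nk$.

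Write $m=m_I$. Identify the plane $m^\perp$ with $\mathbb C$ so that $\exp(\theta[m]_\times)$ acts as multiplication by $e^{\ii\theta}$. Let $g_\perp\in\mathbb C$ be the projection of $ge_3$ onto this plane. Set
\[
n=\lfloor B/2\pi\rfloor\ge20Nk,\qquad K=2n+1,\qquad \eta=\frac1{210K},\qquad \beta_l=2\pi(l-n-1),\quad l=1,\dots,K .
\]
We call the $\beta_l$ the \emph{candidates}. Let $\gamma=-16(1+g_\perp/\eta)$ if $|g_\perp|\le\eta$, and $\gamma=0$ otherwise. In both cases $|\gamma|\le32$.

\subsection*{Step 1: the signals}
For $u,w\in[0,1]^K$, put $U_l=(u_l-\frac15)_+$ and $W_l=(\frac45-w_l)_+$. If $(u,w)$ singles out $j$, then
\begin{equation}\label{eq:UW}
U_j=W_j=0,\qquad U_l+W_l\ge\tfrac35+u_l-w_l\ge\tfrac15\quad\text{for }l\ne j .
\end{equation}
Let $\Lambda(t)=(1-|t|)_+$, and let $a$ be the $16$-periodic function given on $[0,16]$ by
\begin{equation}\label{eq:a}
a(t)=\tfrac13e^{2\pi\ii(n+1)t}+\eta\sum_{l=1}^K\big[1+(\gamma+U_l)\Lambda(t-13)+W_l\Lambda(t-15)\big]e^{-\ii\beta_lt}.
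\end{equation}
The second term has modulus at most $34\eta K<1/6$, so $1/6\le|a|\le1/2$. The IMU signals are
\begin{equation}\label{eq:signals}
\omega^y=0,\qquad m_B=m,\qquad a_B=a-(m^\top ge_3)\,m .
\end{equation}
Since $g\le1/2$, we have $\|a_B\|\le1$.

Let $H(t)=(4-|t|)_+$. Any twice differentiable $p$ satisfies
\begin{equation}\label{eq:second}
p(4q+4)-2p(4q)+p(4q-4)=\int H(t-4q)\,\ddot p(t)\,dt .
\end{equation}
Accordingly, for $q\ge1$ we define
\[
\psi_q(\beta)=\int H(t-4q)\,e^{\ii\beta t}a(t)\,dt .
\]
We use two Fourier transforms. First, $\int H(t)e^{\ii st}dt=16\,\mathrm{sinc}^2(2s)$ vanishes at the nonzero points of $\frac\pi2\mathbb Z$. Second, $\int\Lambda(t)e^{\ii st}dt=\mathrm{sinc}^2(s/2)$ has double zeros at the nonzero points of $2\pi\mathbb Z$. Each $H(\cdot-4q)$ is affine on $[12,16]$, so all cross terms vanish at the candidates:
\begin{equation}\label{eq:psi}
\begin{aligned}
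\psi_1(\beta_l)&=\psi_2(\beta_l)=16\eta,\\
\psi_3(\beta_l)&=\eta(16+3\gamma+3U_l+W_l),\\
\psi_4(\beta_l)&=\eta(16+\gamma+U_l+3W_l).
\end{aligned}
\end{equation}
These values repeat with period $4$ in $q$. Denote by $\psi_q^*$ their values for $U_l=W_l=0$. Define $\zeta_q\in\mathbb C$ by
\begin{equation}\label{eq:zeta}
\zeta_{q+1}-2\zeta_q+\zeta_{q-1}=16g_\perp+\psi_q^*\quad(q\ge1),\qquad \zeta_0=\zeta_4=0 .
\end{equation}
The position fix at time $4q$ is declared to be $\zeta_q$. It does not depend on $(u,w)$. We call \eqref{eq:signals}, together with these fixes, the \emph{record} $(u,w)$.

\subsection*{Step 2: the motions}
Suppose that $(u,w)$ singles out $j$. Set
\[
R(t)=\exp(\beta_jt[m]_\times),\qquad \omega=\beta_jm,\qquad b=-\beta_jm .
\]
Let $p(t)\in m^\perp$ solve $\ddot p=g_\perp+e^{\ii\beta_jt}a(t)$ with $p(0)=\zeta_0$ and $p(4)=\zeta_1$. This is a solution of \eqref{eq:model} with the IMU signals \eqref{eq:signals}. By \eqref{eq:UW} and \eqref{eq:second}--\eqref{eq:zeta}, we have $p(4q)=\zeta_q$ for all $q$. So this motion produces the record $(u,w)$, and it satisfies Assumption~\ref{ass:bounds}.

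For item ii), note that $\|m\times a_I\|=|a|\ge1/6$. All frequencies in $e^{\ii\beta_jt}a(t)$ have modulus at most $2\pi K$. Hence $\|\dot a_I\|\le\pi K+1/6\le2B$ almost everywhere.

The condition in item iii) implies $|g_\perp|\le\eta$, because $210K\le80B$ when $B>40\pi$. In that case any four consecutive right-hand sides of \eqref{eq:zeta} sum to zero, so $\zeta_q$ has period $4$. The function $p(t+16)-p(t)$ is affine and vanishes at $t=0$ and $t=4$. Thus the motion is periodic.

\subsection*{Step 3: uniform observability}
We verify Assumption~\ref{ass:obs} for the motion of Step~2. As $a_B$ and $R$ are $16$-periodic, it suffices to treat the first window. Let $x'=(p_0',v_0',R_0',b')$ with $\|b'\|\le2B\le4\pi K$, and write $\varrho=\varrho_0(x')$.

\emph{(a) The trial attitude is almost a rotation about $m$.} We have $R'(t)=R_0'\exp(-t[b']_\times)$. Put $m'=R_0'^\top m$. The magnetometer residual $\phi(t)=\exp(t[b']_\times)m'-m$ solves $\dddot\phi=-\|b'\|^2\dot\phi$. After the change of variable $s=Kt$, the coefficient of this equation lies in a fixed compact set. On its solutions, the $L^2(0,1)$ norm therefore controls the initial data with an absolute constant. This gives
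\[
\|m'-m\|\lesssim K^{1/2}\varrho,\qquad \|b'\times m'\|\lesssim K^{3/2}\varrho,\qquad\text{and so}\qquad \|b'\times m\|\lesssim K^{3/2}\varrho .
\]
Let $\beta=-m^\top b'$. Composing $R_0'$ with the smallest rotation that takes $m$ to $m'$ yields a rotation that fixes $m$, say $\exp(\theta[m]_\times)$. It follows that
\begin{equation}\label{eq:close}
\|b'+\beta m\|+\max_{0\le t\le16}\big\|R'(t)-\exp((\theta+\beta t)[m]_\times)\big\|\lesssim K^2\varrho .
\end{equation}
At the five fixes of the window we have $\|p'-p\|\lesssim\varrho$. Applying \eqref{eq:second} to $p'-p$ and projecting onto $m^\perp$ gives
\begin{equation}\label{eq:eps}
\varepsilon:=\max_{q=1,2,3}\big|e^{\ii\theta}\psi_q(\beta)-\psi_q^*\big|\lesssim K^2\varrho .
\end{equation}

\emph{(b) Only the true candidate fits.} On $[0,12]$ the function $a$ has period $1$, so $\psi_2(\beta)=e^{4\ii\beta}\psi_1(\beta)$. The cases $q=1,2$ of \eqref{eq:eps} then give $16\eta|e^{4\ii\beta}-1|\le2\varepsilon$. Hence a nearest point $\tilde\beta\in\frac\pi2\mathbb Z$ satisfies $|\beta-\tilde\beta|\lesssim K\varepsilon$. The functions $\psi_1,\psi_2,\psi_3$ have absolutely bounded derivatives, so
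\[
\varepsilon':=\max_{q=1,2,3}\big|e^{\ii\theta}\psi_q(\tilde\beta)-\psi_q^*\big|\lesssim K\varepsilon .
\]
There are three cases.
\begin{itemize}
\item If $\tilde\beta$ is not a candidate, then $\psi_1(\tilde\beta)$ equals $0$ or $16/3$. So $\varepsilon'\ge16\eta$.
\item If $\tilde\beta=\beta_j$, then $q=2$ gives $|e^{\ii\theta}-1|\le\varepsilon'/(16\eta)$.
\item If $\tilde\beta=\beta_l$ with $l\ne j$, the same bound on $|e^{\ii\theta}-1|$ holds. Since $|\psi_3^*|\le112\eta$, the case $q=3$ and \eqref{eq:UW} give
\[
\eta/5\le|\psi_3(\beta_l)-\psi_3^*|\le\varepsilon'+112\eta|e^{\ii\theta}-1|\le8\varepsilon' .
\]
\end{itemize}
In the second case, $|\beta-\beta_j|+|e^{\ii\theta}-1|\lesssim K^2\varepsilon$. In the other two cases, $1\lesssim K^2\varepsilon$, while $|\beta-\beta_j|+|e^{\ii\theta}-1|\lesssim K$. In all cases,
\begin{equation}\label{eq:bt}
|\beta-\beta_j|+|e^{\ii\theta}-1|\lesssim K^3\varepsilon\lesssim K^5\varrho .
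\end{equation}

\emph{(c) The remaining components.} By \eqref{eq:close} and \eqref{eq:bt}, the quantities $\|b'-b\|$, $\|R'(t)-R(t)\|$ and $\|\ddot p'(t)-\ddot p(t)\|$ are $\lesssim K^5\varrho$ on the window. The fixes at times $0$ and $4$ then give the same bound for the initial position and velocity errors. Thus $d(x',x(0))\lesssim K^5\varrho$. In the original units $K\le1+B\Delta$, so the scenario belongs to $\M(\mu_0)$ for a suitable absolute constant $\kappa_0$.

\subsection*{Step 4: two motions with the same observer state}
We run the observer on all records $(u,w)$, including those that no motion produces. For a continuous observer this needs a preliminary modification. The pairs that single out some index form a compact set. On their records, solutions exist and depend continuously on $(u,w)$, so they remain in one ball during $[0,16k+16]$. Multiply $f$ by a compactly supported Lipschitz function of $z$ that equals $1$ on this ball. These runs are unchanged. Solutions now exist for every record and depend continuously on $(u,w)$.

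Call the times $16r+14$ and $16r+16$, for $0\le r<k$, \emph{checkpoints}. Let $F(u)$ be the list of the observer's states at the $2k$ checkpoints, on the record $(u,u)$. With $M=2Nk$, the map $F$ either is continuous into $\R^M$ or takes at most $2^M$ values.

The record $(u,w)$ depends only on $u$ on each interval $[16r,16r+14]$, and only on $w$ on each interval $[16r+14,16r+16]$. Suppose that $F(u)=F(w)$. By induction over the checkpoints, the run on $(u,w)$ agrees with the run on $(u,u)$ over intervals of the first kind, and with the run on $(w,w)$ over intervals of the second kind. So it has the same states at all checkpoints. For any fiber $Z$ of $F$, the state $z(16k)$ is therefore the same for all records $(u,w)\in Z\times Z$.

Take the fiber given by Lemma~\ref{lem:disj}. At least $K-38Nk\ge2$ indices are singled out by pairs in $Z\times Z$. Two of them, $j$ and $j'$, satisfy $|j-j'|\ge2n-38Nk$. By Steps~2 and~3, we obtain two scenarios in $\M(\mu_0)\subset\M(\mu)$ with biases $-\beta_jm$ and $-\beta_{j'}m$ and with the same estimate at time $16k$. For one of them, the bias error is at least
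\[
\pi|j-j'|\ge2\pi n-38\pi Nk\ge B-40\pi Nk .
\]
In the original units this is \eqref{eq:lower}.

Finally, the two records coincide on $[16k,16k+12]$, so the estimates coincide there as well. At time $16k+1/(2|j-j'|)$, the two true attitudes differ by a half turn. One of the two attitude errors is then at least $90^\circ$. \qed

\section{Proof of Theorem \ref{thm:small}}\label{app:small}
We keep the units, the notation and the argument of Appendix~\ref{app:lower}, and change only the candidates and the function $a$. Choose an integer $K\ge\max(B,\,1+38Nk/\epsilon)$. Let $\beta_1,\dots,\beta_K$ be equally spaced from $-B$ to $B$, and put $P(\beta)=\prod_l(\beta-\beta_l)$. Constants may now depend on $B$ and $K$, but not on $u$, $w$ or the window.

\emph{A signal that selects the candidates.} Let $\phi\ge0$ be a nonzero smooth function, symmetric about $t=2$ and supported in $(0,4)$. Take its support so narrow that $\int\phi(t)e^{\ii\beta t}dt=e^{2\ii\beta}\rho(\beta)$ with $\rho>0$ on $[-2B,2B]$. Put $a_0=P(\ii\,d/dt)^2\phi$. Then
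\[
\int e^{\ii\beta t}a_0\,dt=P^2e^{2\ii\beta}\rho,\qquad
\int te^{\ii\beta t}a_0\,dt=-\ii Pe^{2\ii\beta}\big(2P'\rho+P\rho'+2\ii P\rho\big).
\]
Both integrals vanish at the candidates. The last factor has no zero in $[-2B,2B]$, because its imaginary part vanishes only at the candidates, where its real part does not. Hence the modulus of the second integral is at least a positive constant times the distance from $\beta$ to the set of candidates.

\emph{Signals that act on each candidate separately.} The $2K$ functions $e^{\ii\beta_lt}$ and $te^{\ii\beta_lt}$ are linearly independent on every interval. So for each $s\in\{10,13,15\}$ there is a linear map $c\mapsto Q_s[c]$, from $\mathbb C^K$ to smooth functions supported in $(s-1,s+1)$, such that
\[
\int e^{\ii\beta_lt}Q_s[c]\,dt=c_l,\qquad \int(t-s)e^{\ii\beta_lt}Q_s[c]\,dt=0\qquad\text{for all }l .
\]
On the first window, set
\[
a=\eta\big(a_0+Q_{10}[\mathbf 1]+Q_{13}[U]+Q_{15}[W]\big),
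\]
where $\mathbf 1$ is the vector of ones. On $[16r,16r+16]$, use the translate of this expression in which the $l$-th entry of each argument of $Q_s$ is multiplied by $e^{-16\ii r\beta_l}$. Choose $\eta>0$ so small that $|a|\le1/2$ for all $u$, $w$ and $r$. In place of \eqref{eq:psi}, we obtain
\[
\psi_1(\beta_l)=0,\quad \psi_2(\beta_l)=2\eta,\quad \psi_3(\beta_l)=\eta(2+3U_l+W_l),\quad \psi_4(\beta_l)=\eta(U_l+3W_l),
\]
again repeating with period $4$ in $q$. We define the records by \eqref{eq:signals} and \eqref{eq:zeta}. As in Step~2, a pair that singles out $j$ gives a record produced by a motion with bias $-\beta_jm$.

\emph{Uniform observability.} Parts (a) and (c) of Step~3 are unchanged. In part (b), only $a_0$ contributes to $\psi_1$, and $H(t-4)=t$ on its support. So the case $q=1$ of \eqref{eq:eps} places $\beta$ within a constant times $\varepsilon$ of some candidate $\beta_l$. The case $q=2$ then bounds $|e^{\ii\theta}-1|$ by a constant times $\varepsilon$. If $l\neq j$, the case $q=3$ and \eqref{eq:UW} bound $\varepsilon$ from below by a positive constant. In either case, $|\beta-\beta_j|+|e^{\ii\theta}-1|$ is at most a constant times $\varrho$.

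In a later window, measure time from the start of that window. The values $\psi_q(\beta_l)$ are then multiplied by a unimodular factor independent of $q$, which is absorbed in $\theta$. The function $|\psi_1|$ and the derivative bounds are unchanged. So Assumption~\ref{ass:obs} holds with some $\mu>0$ that does not depend on the window, on $(u,w)$ or on the observer.

\emph{Conclusion.} Step~4 gives two scenarios with the same estimate at time $16k$ and with indices $|j-j'|\ge K-1-38Nk$. Consecutive candidates differ by $2B/(K-1)$. One of the two bias errors is therefore at least
\[
B\Big(1-\frac{38Nk}{K-1}\Big)\ge(1-\epsilon)B .\tag*{\qed}
\]

\end{document}
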